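\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\cone}{\operatorname{cone}}

\begin{document}
\title{The price of testing calibration by betting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The safe Hosmer-Lemeshow test bets on one outcome at a time and averages the final capital over all orderings of the sample. We determine for which notions of calibration this construction can compete with arbitrary tests for iid data. Let the outcome take finitely many values, and let the null hypothesis require its conditional distribution, given a covariate such as the forecast, to lie in a fixed closed convex set. We study how many observations a betting strategy needs to match a test based on $n$ observations, at fixed error probabilities, against iid alternatives, and in the worst case over tests and covariate spaces. This number is $O(n)$ if and only if the set is a simplex defined by linear equations. It is at least of order $n^{4/3}$ for every other set defined by equations, it is $n^{2-o(1)}$ for all remaining sets, and it is always $O(n^2)$. For binary probability forecasts, betting loses at most a universal factor in testing perfect calibration, but needs $n^{2-o(1)}$ observations in the worst case for one-sided calibration and for any fixed tolerance in $(0,1/2)$. The results concern sample size only; our strategies are not computationally efficient.
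\end{abstract}

\section{Introduction}

Let $(P_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed (iid) pairs of a probability forecast and a binary outcome. Goodness-of-fit tests in the tradition of \citet{HL} examine the hypothesis
\begin{equation}\label{eq:null}
\E(Y\mid P)=P\quad\text{almost surely}.
\end{equation}
\citet{HPDZ} test \eqref{eq:null} by betting. They go through the sample, place a fair bet on each outcome in view of its forecast and the earlier pairs, and average the final capital over the $n!$ orderings. With bets derived from isotonic regression, they obtain a test that is valid in finite samples and consistent against essentially all alternatives. In their simulations, a feasible version has less power than the classical test.

Such a loss can come from the particular bets, or from the decision to bet at all. There is reason to suspect the latter. As \citet[Section 2.3]{HPDZ} point out, a product of bets stays valid for dependent data, provided that each forecast is calibrated given the past. A bettor therefore tests a much larger null hypothesis than a batch test, which may exploit that the data are iid. The same issue arises for other notions of calibration. One may allow a tolerance in \eqref{eq:null}, since large samples reveal irrelevant deviations \citep{Nattino}, or one may evaluate forecasts of means and quantiles.

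In this article, we characterize when the decision to bet costs at most a constant factor. The outcome takes finitely many values, and the null hypothesis places its conditional distribution in a closed convex set $\C$. We call $\C$ \emph{flat} if it consists of all probability vectors that solve a system of linear equations. Let $N_\C(n)$ be the sample size with which betting can match every batch test on $n$ observations; a precise definition is in Section \ref{sec:main}. Theorem \ref{thm:main} gives the following classification.
\begin{center}
\begin{tabular}{ll}
\hline
The set $\C$ is & $N_\C(n)$ is\\
\hline
flat and a simplex & $O(n)$\\
flat and not a simplex & between the orders $n^{4/3}$ and $n^2$\\
not flat & $n^{2-o(1)}$, and $O(n^2)$\\
\hline
\end{tabular}
\end{center}
The upper bounds do not depend on the covariate space, and they need no smoothness or monotonicity of the alternatives. The lower bounds hold for all strategies, with or without averaging over orderings, and also for split versions in the style of \citet{WRB} that learn bets on one part of the sample and place them on the rest. In Section \ref{sec:app} we deduce that the construction of \citet{HPDZ}, with suitable bets, is optimal for \eqref{eq:null} up to a universal factor, and that an arbitrarily small tolerance changes the worst-case exponent from one to two.

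Several earlier results compare bets with other tests. For a simple null hypothesis, every test is the final value of a martingale \citep{KvM}. Hypothesis \eqref{eq:null} is composite because the distribution of the forecasts is free. For composite hypotheses, \citet{KvM} use an infimum of martingales, which need not be the capital of a strategy. \citet{RRLK} show that test supermartingales have no power on the fork-convex hull of the null hypothesis, and our lower bounds apply this principle at a finite sample size. If both the null and the alternative are convex, dependence on the past does not change the optimal error exponents \citep{BHLP}, but the alternatives of a goodness-of-fit test are far from convex. Closest to our question, \citet{VW} and \citet{Clerico} show that martingale constructions do not dominate all e-variables for independent data. To our knowledge, it was not known for which hypotheses such a gap affects the order of the sample size. We credit the techniques in the proofs where they are used.

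\section{Comparison of bets and batch tests}

\subsection{Preliminaries}

An observation $Z=(X,Y)$ consists of a covariate in a standard Borel space $\X$ and an outcome in a set $\Y$ with $2\le K<\infty$ elements. The covariate may be the forecast alone or contain further information. Let $\Delta$ be the set of probability vectors on $\Y$, and write $\langle\theta,v\rangle=\sum_y\theta(y)v(y)$ and $[k]=\{1,\dots,k\}$. For each $x$, let $\C_x\subseteq\Delta$ be nonempty, closed and convex, and assume that
\[
h_x(v)=\max_{\theta\in\C_x}\langle\theta,v\rangle
\]
is measurable in $x$. We drop the index if $\C_x=\C$ for all $x$. A distribution of $Z$ is a \emph{null distribution} if the conditional distribution of $Y$ given $X$ lies in $\C_X$ almost surely. A \emph{batch test} of level $\alpha$ is a measurable function $\varphi(Z_1,\dots,Z_n)\in[0,1]$ with expectation at most $\alpha$ under iid sampling from any null distribution. Its power at $\Q$ is $\E_\Q\varphi$, where $\Q$ also stands for iid sampling from $\Q$.

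A \emph{bet} at $x$ is a nonnegative function $b$ on $\Y$ with $h_x(b)\le1$. A \emph{strategy} chooses a bet $b_t$ at $X_t$ as a measurable function of $Z_1,\dots,Z_{t-1},X_t$. Its capital and its symmetrized capital are
\[
M_N=\prod_{t=1}^N b_t(Y_t),\qquad
E_{N,\sym}=\frac1{N!}\sum_\sigma M_N(Z_{\sigma(1)},\dots,Z_{\sigma(N)}),
\]
where $\sigma$ runs over the permutations of $[N]$.

Let $\mathcal R_N$ be the set of distributions of $(Z_1,\dots,Z_N)$ under which the conditional distribution of each $Y_t$, given all covariates and all other outcomes, lies in $\C_{X_t}$. By convexity, the same is then true given all covariates and only some of the other outcomes. Hence $M_N$ and $E_{N,\sym}$ are e-variables for $\mathcal R_N$, that is, they are nonnegative with expectation at most one under each of its elements. The set $\mathcal R_N$ contains the iid null distributions.

We use two consequences of Markov's inequality. If $E$ is an e-variable for $\mathcal R_N$, and a distribution $\bar\Q$ and an event $G$ satisfy $\bar\Q(\cdot\mid G)\in\mathcal R_N$, then
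\begin{equation}\label{eq:lower}
\bar\Q(E\ge4)\le 1/4+\bar\Q(G^c).
\end{equation}
Moreover, for $M\ge0$, $c>0$ and any $\sigma$-field $\G$,
\begin{equation}\label{eq:avg}
\Q\big(\E_\Q(M\mid\G)<c\big)\le\Q\big(\Q(M<2c\mid\G)>1/2\big)\le2\,\Q(M<2c).
\end{equation}
Under iid sampling, $E_{N,\sym}$ is the conditional expectation of $M_N$ given the unordered sample. So \eqref{eq:avg} transfers power from $M_N$ to $E_{N,\sym}$.

\subsection{Sample size one}

The three cases of the classification can already be told apart with a single outcome. An \emph{obstruction of order} $D\ge2$ for $\C$ consists of a random vector $(S_1,\dots,S_D,Y)\in\{0,1\}^D\times\Y$ and functions $f_d\colon\{0,1\}\times\Y\to[-1,1]$ with two properties. First, the conditional distribution of $Y$ given any $D-1$ of the bits lies in $\C$. Second,
\begin{equation}\label{eq:obs}
h\Big(\sum_{d=1}^Df_d(s_d,\cdot)\Big)\le0\ \text{ for all }s\in\{0,1\}^D,
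\qquad \gamma:=\sum_{d=1}^D\E f_d(S_d,Y)>0.
\end{equation}
Thus a bettor needs all bits at once to make a profit, although the distributions of the pairs $(S_d,Y)$ already prove that a profit is possible. Let $\cone(\C)$ denote the set of nonnegative multiples of elements of $\C$.

\begin{lem}\label{lem:geo}
\begin{itemize}
\item[(i)] If $\C$ is a flat simplex, there are $\kappa\in(0,1]$ and a substochastic matrix $\Pi$ such that $\theta\Pi\in\cone(\C)$ for all $\theta\in\Delta$, and $\theta\Pi=\kappa\theta$ for all $\theta\in\C$.
\item[(ii)] If $\C$ is flat and not a simplex, it has an obstruction of order two.
\item[(iii)] If $\C$ is not flat, there are $\theta_0,\theta_1\in\C$, a function $g$ on $\Y$, $\delta_0>0$ and $B\ge2$ such that $\langle\theta,g\rangle\ge0$ on $\C$, and $\theta_u=\theta_0+u(\theta_1-\theta_0)$ satisfies
\[
\langle\theta_u,g\rangle=1-u,\qquad \theta_0/B\le\theta_u\le B\theta_0,\qquad 0\le u\le1+\delta_0.
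\]
\end{itemize}
\end{lem}

Parts (i) and (ii) are forms of classical facts on positive projections \citep{AAP} and on the Riesz decomposition property \citep{NP}. We give direct proofs.

\begin{proof}
For part (i), the vertices $v_1,\dots,v_q$ of $\C$ are linearly independent. By flatness, every nonnegative vector in their span lies in $\cone(\C)$, and so has nonnegative coefficients. It follows that for each $i$ there is an outcome $a_i$ with $v_i(a_i)>0$ and $v_j(a_i)=0$ for $j\ne i$. Indeed, otherwise $\sum_{j\ne i}v_j-\varepsilon v_i$ would be nonnegative for small $\varepsilon>0$. Let $\kappa=\min_iv_i(a_i)$, let row $a_i$ of $\Pi$ be $\kappa v_i/v_i(a_i)$, and let the other rows be zero. All rows lie in $\cone(\C)$, and $v_i\Pi=\kappa v_i$.

In part (ii), $\C$ is a polytope with linearly dependent vertices. Hence there are a vertex $v$, a set $J$ of other vertices, coefficients $c,c_w>0$ and $\rho_1\in\cone(\C)$ with
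\[
cv+\rho_1=\sum_{w\in J}c_ww=:\theta\in\C.
\]
Choose such a relation with $J$ minimal, and fix $w\in J$. Put $\rho_0=cv$, $\sigma_0=c_ww$ and $\sigma_1=\theta-\sigma_0$. Suppose that some $2\times2$ array $(\omega_{ss'})$ of elements of $\cone(\C)$ has row sums $\rho_0,\rho_1$ and column sums $\sigma_0,\sigma_1$. By extremality, $\omega_{00}$ is a multiple of both $v$ and $w$, so it vanishes. Then $cv+\omega_{11}=\sigma_1$, which contradicts the minimality of $J$.

The row and column sums of all such arrays form a finitely generated cone that does not contain $(\rho_0,\rho_1,\sigma_0,\sigma_1)$. By Farkas' lemma, there are $f_1,f_2$ with values in $[-1,1]$ that satisfy the first condition in \eqref{eq:obs} and
$\sum_s\langle\rho_s,f_1(s,\cdot)\rangle+\sum_s\langle\sigma_s,f_2(s,\cdot)\rangle>0$.
Give $(s,s',y)$ the probability $\rho_s(y)\sigma_{s'}(y)/\theta(y)$, with $0/0=0$. The distributions of $(S_1,Y)$ and $(S_2,Y)$ are then $\rho$ and $\sigma$, so this is an obstruction.

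For part (iii), take $\theta_0$ in the relative interior of $\C$, and $\theta^*\in\Delta\setminus\C$ in the affine hull of $\C$. The segment between them leaves $\C$ at a point $\theta_1$ of the relative boundary, and $\theta^*=\theta_{1+2\delta_0}$ for some $\delta_0>0$. A proper supporting hyperplane at $\theta_1$ gives $g$, after scaling. A coordinate that vanishes at $\theta_0$ vanishes on $\C$, and hence at $\theta^*$. For $u\le1+\delta_0$, the vector $\theta_u$ is a mixture of $\theta_0$ and $\theta^*$ whose weight on $\theta_0$ is bounded away from zero. This gives $B$.
\end{proof}

\subsection{Combining bets in the iid case}

A batch test may use all covariates before it looks at any outcome, whereas a strategy does not know the future covariates. We therefore first construct leave-one-out bets, and then use past observations in place of the unavailable ones. Leave-one-out guarantees are turned into regret bounds by \citet{KKM}, and into high-probability bounds, with reverse martingales, by \citet{ACSZ}. The next lemma is a version for bets.

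\begin{lem}\label{lem:loo}
Let $L,r>0$, and let $e_1,\dots,e_\ell$ be measurable functions of $(z_1,\dots,z_\ell)$ with $|\log e_j|\le L$. Assume that $e_j$, as a function of $y_j$, is a bet at $x_j$ for all values of the other arguments. Put $W=(1-r^{-1}\sum_j\log e_j)_+$. There is a strategy such that for all $\Q$, all integers $T\ge1$ and all $c>0$,
\[
\Q(\log M_{\ell+T}<c)\le2\,\E_\Q W+\exp\Big(-\frac{rT/(4\ell)-c}{2+L}\Big).
\]
\end{lem}

\begin{proof}
For $t>\ell$, let $B_t$ be the average of $e_j(Z_{\pi(1)},\dots,Z_{\pi(\ell)})$ over all $j\in[\ell]$ and all injections $\pi\colon[\ell]\to[t]$ with $\pi(j)=t$. This is a bet on $Y_t$. The strategy uses $b_t=1$ for $t\le\ell$ and $b_t=(1+B_t)/2$ afterwards.

Let $\G_t$ be the $\sigma$-field of events that are invariant under permutations of the first $t$ observations. These $\sigma$-fields decrease, and $B_t$ is $\G_{t-1}$-measurable. With $W_t=\E_\Q(W(Z_1,\dots,Z_\ell)\mid\G_t)$, Jensen's inequality and exchangeability give
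\begin{equation}\label{eq:drift}
\E_\Q(\log B_t\mid\G_t)\ge\frac1\ell\,\E_\Q\Big(\sum_j\log e_j(Z_1,\dots,Z_\ell)\Bigm|\G_t\Big)\ge\frac r\ell(1-W_t)=:\gamma_t.
\end{equation}
Put $\lambda=1/(2+L)$ and $v=(\log B_t)/2$, so that $|\lambda v|\le1/2$. Integrating $\tanh u\ge u/(1+u)$ shows that $\log\cosh v\ge v^2/(2+2|v|)\ge\lambda v^2$. Hence
\[
b_t^{-\lambda}=(e^v\cosh v)^{-\lambda}\le e^{-\lambda v-\lambda^2v^2}\le1-\lambda v .
\]
By \eqref{eq:drift}, $\zeta_t=b_t^{-\lambda}e^{\lambda\gamma_t/2}$ satisfies $\E_\Q(\zeta_t\mid\G_t)\le1$. Since $\zeta_s$ is $\G_t$-measurable for $s>t$, conditioning successively on $\G_{\ell+1},\G_{\ell+2},\dots$ yields $\E_\Q\prod_{t=\ell+1}^{\ell+T}\zeta_t\le1$.

By Doob's inequality for the reverse martingale $(W_t)$, we have $\max_tW_t\le1/2$ except with probability $2\,\E_\Q W$. In that case, $\log M_{\ell+T}<c$ implies $\prod_t\zeta_t>\exp(\lambda(rT/(4\ell)-c))$. Markov's inequality completes the proof.
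\end{proof}

We first apply the lemma when $\C_x=\{p_x\}$ is a single distribution, as in \eqref{eq:null}. In Lemma \ref{lem:loo} and in the following result, $\Y$ may be any measurable space, with $p$ a Markov kernel.

\begin{prop}\label{prop:single}
Let $\C_x=\{p_x\}$, let $0<\alpha\le\beta\le1/4$ with $\beta\ge e^{-n}$, and let $\varphi$ be a batch test of level $\alpha$ on $n$ observations. There is a strategy such that, with $N=5940\,n$,
\[
\Q(M_N<2/\alpha)\le\beta/2\qquad\text{and}\qquad\Q(E_{N,\sym}<1/\alpha)\le\beta
\]
for every $\Q$ at which $\varphi$ has power at least $1-\beta$.
\end{prop}

The proof extracts predictions from a test one outcome at a time, like the hybrid argument of \citet{KL}. To keep the bets bounded, we first stabilize the test by subsampling, a device from differential privacy \citep{TS}.

\begin{proof}
Let $\psi$ be the majority vote of $\varphi$ over $60$ independent blocks, which uses $m=60n$ observations. For $\varepsilon\le1/4$ we have $\PP(\mathrm{Bin}(60,\varepsilon)\ge30)\le(4\varepsilon(1-\varepsilon))^{30}\le\varepsilon^6$. So $\psi$ has level $\alpha^6$, and power at least $1-\beta^6$ at $\Q$. Put
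\[
\ell=3m,\qquad r=\log(1/\alpha),\qquad d=\lceil\log(1/\beta)\rceil\le n,\qquad\eta=2^{-d-1}\ge\beta/4.
\]
Let $S$ be a uniformly random $m$-tuple of distinct elements of $[\ell]$. For $z=(z_1,\dots,z_\ell)$ and $R\subseteq[\ell]$, define
\[
\psi_R(z)=\E_S\big[\psi(z_S)\one\{S\cap R=\emptyset\}\big],\qquad
J(z)=d\wedge\min\{|R|:\psi_R(z)<\eta\}.
\]
If $z$ and $z'$ differ only at $i$, then $\psi_{R\cup\{i\}}(z')\le\psi_R(z)$, and hence $|J(z)-J(z')|\le1$. Clearly $J=0$ if $\psi_\emptyset<\eta$. If $|R|\le d$, then $S$ avoids $R$ with probability $\prod_{i=0}^{|R|-1}(2m-i)/(3m-i)\ge2\eta$. Therefore $J=d$ if $\psi_\emptyset\ge1-\eta$.

Let $F=\exp(rJ/d)$, and let $F_j$ be the integral of $F$ over $y_{j+1},\dots,y_\ell$ with respect to $p_{x_{j+1}}\otimes\dots\otimes p_{x_\ell}$. The ratios $e_j=F_j/F_{j-1}$ satisfy the assumptions of Lemma \ref{lem:loo} with $L=r/d$, and $W=1-J/d+r^{-1}\log F_0$. Let $\PP$ be the null distribution with the same covariate distribution as $\Q$. Then $\E_\Q F_0=\E_\PP F\le1+e^r\PP(\psi_\emptyset\ge\eta)$. Since $r\ge1$, Markov's inequality gives
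\[
\E_\Q W\le\Q(\psi_\emptyset<1-\eta)+e^r\PP(\psi_\emptyset\ge\eta)\le(\beta^6+\alpha^5)/\eta\le5\beta^4.
\]
Apply the lemma with $T=32\ell$ and $c=2r\ge\log(2/\alpha)$. As $6r/(2+r/d)\ge2\log(1/\beta)$, its bound is at most $10\beta^4+\beta^2\le\beta/2$. The claim for $E_{N,\sym}$ follows from \eqref{eq:avg}.
\end{proof}

The constant is much smaller for the expected logarithm, the measure of power used by \citet{HPDZ}. Let $F$ be an e-variable for $n$ iid null observations, with $\log F$ bounded. Define $e_j=F_j/F_{j-1}$ as above with $\ell=n$, and bet $B_t$ in place of $(1+B_t)/2$. The first inequality in \eqref{eq:drift} and $\E_\Q\log F_0\le\log\E_\PP F\le0$ give
\[
\E_\Q\log E_{2n,\sym}\ge\E_\Q\log M_{2n}\ge\E_\Q\log F\qquad\text{for all }\Q.
\]

For general sets $\C_x$, there is no single distribution with which to integrate out the outcomes. We use the minimax theorem instead, together with the fact that conditioning on a random subset of variables makes small groups of the others nearly independent \citep{Montanari,RT}.

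\begin{prop}\label{prop:quad}
Let the sets $\C_x\subseteq\Delta$ be arbitrary as in Section 2.1, and let $\varphi$ be a batch test of level $1/4$ on $n$ observations. There is a strategy such that, with $N=2^{14}n^2\lceil\log K\rceil$, we have $\Q(M_N<e^{3n})\le e^{-3n}$ for every $\Q$ at which $\varphi$ has power at least $3/4$.
\end{prop}

\begin{proof}
We begin with one outcome. For $\rho\in\Delta$, the minimax theorem gives
\begin{align}
\max_{v\in[1/2,3/2]^\Y}\big\{\langle\rho,\log v\rangle+1-h_x(v)\big\}
&=\min_{\theta\in\C_x}\max_v\big\{\langle\rho,\log v\rangle-\langle\theta,v-1\rangle\big\}\notag\\
&\ge\frac14\min_{\theta\in\C_x}\sum_y\big(\sqrt{\rho(y)}-\sqrt{\theta(y)}\big)^2.\label{eq:hell}
\end{align}
For the inequality, take $v=1+w$ with $w=(\rho-\theta)/(2(\rho+\theta))$ and $0/0=0$. As $\log(1+w)\ge w-w^2$, each coordinate contributes at least $(\rho-\theta)^2/(4(\rho+\theta))\ge(\sqrt\rho-\sqrt\theta)^2/4$.

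Put $\ell=512n^2\lceil\log K\rceil$, and let $U(z_1,\dots,z_\ell)$ be the average of $\varphi$ over all $n$-tuples with distinct indices. Fix $x\in\X^\ell$, and let $G_x=\{y\in\Y^\ell:U(x,y)\ge5/8\}$. For functions $v_j\colon\Y^\ell\to[1/2,3/2]$, define
\[
\Gamma(v,y)=\sum_{j=1}^\ell\big\{\log v_j(y)+1-h_{x_j}(v_j(y_{-j},\cdot))\big\},
\]
where $v_j(y_{-j},\cdot)$ is $v_j$ as a function of its $j$th argument. We claim that some $v$ satisfies $\Gamma(v,y)\ge\ell/(128n)$ for all $y\in G_x$. The function $\Gamma$ is continuous and concave in $v$. By the minimax theorem, it suffices to find, for each distribution $\nu$ on $G_x$, some $v$ with $\E_\nu\Gamma(v,Y)\ge\ell/(128n)$.

Draw independently $Y\sim\nu$, a uniform permutation $\sigma$ of $[\ell]$, and a uniform $t\in\{0,\dots,\ell/2-1\}$. Reveal the indices $\sigma(1),\dots,\sigma(t)$ and their outcomes. For an unrevealed index $j$, let $\rho_j$ be the conditional distribution of $Y_j$. Let $\theta_j\in\C_{x_j}$ minimize $\delta_j=\sum_y(\sqrt{\rho_j(y)}-\sqrt{\theta_j(y)})^2$, and let $\bar\delta$ be the average of $\delta_j$ over the unrevealed indices. Applied to the observations with indices $\sigma(t+1),\dots,\sigma(t+n)$, the test $\varphi$ has expectation $\E_\nu U\ge5/8$. We modify its input in three steps.

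First, replace the outcomes by independent draws from $\rho_{\sigma(t+1)},\dots,\rho_{\sigma(t+n)}$. The conditional entropies $H_s=H(Y_{\sigma(s+1)}\mid\sigma,Y_{\sigma(1)},\dots,Y_{\sigma(s)})$ lie in $[0,\log K]$. They are nonincreasing in $s$, by symmetry and because conditioning reduces entropy. By the chain rule, the expected Kullback-Leibler divergence of the joint conditional distribution from the product of its marginals equals
\[
\frac2\ell\sum_{s=0}^{\ell/2-1}\sum_{i=0}^{n-1}(H_s-H_{s+i})\le\frac2\ell\sum_{i=0}^{n-1}i\log K\le\frac1{512}.
\]
By Pinsker's inequality, the expectation of $\varphi$ changes by at most $1/16$.

Second, draw the $n$ indices from the unrevealed ones with replacement, each with a fresh outcome. This changes the expectation by at most the probability of a repetition, which is at most $n^2/\ell\le1/16$.

Third, replace $\rho_j$ by $\theta_j$. The squared Hellinger distance is subadditive over products and bounds the squared total variation distance, so the change is at most $\E\sqrt{n\bar\delta}$.

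Given the revealed data, the input is now an iid sample. Its distribution is a null distribution, by convexity in case some $x_j$ coincide. Thus $5/8\le1/4+1/8+\E\sqrt{n\bar\delta}$, and $\E\bar\delta\ge1/(16n)$. Fix a set of revealed indices conditionally on which this bound holds. Take $v_j=1$ for revealed $j$. For the other $j$, of which there are at least $\ell/2$, take the maximizer in \eqref{eq:hell} for $\rho_j$. It is a function of $y_j$ and the revealed outcomes. Then $\E_\nu\Gamma\ge\ell/(128n)$, which proves the claim.

Put $r=\ell/(256n)\ge2n$. For each $x$, choose the first $v$, in a fixed enumeration of those with rational values, such that $\Gamma(v,\cdot)\ge r$ on $G_x$. This choice is measurable in $x$. The bets $e_j=v_j/h_{x_j}(v_j(y_{-j},\cdot))$ lie in $[1/3,3]$ and satisfy $\sum_j\log e_j\ge\Gamma$. Hence $W\le300n\,\one\{U<5/8\}$ in Lemma \ref{lem:loo}. The inequality of \citet{Hoeffding} for U-statistics, $\Q(U\le\E_\Q U-u)\le\exp(-2\lfloor\ell/n\rfloor u^2)$, gives $\Q(U<5/8)\le e^{-16n}$. With $L=\log3$, $T=31\ell$ and $c=3n$, the bound of the lemma is at most $600ne^{-16n}+e^{-4n}\le e^{-3n}$.
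\end{proof}

\subsection{A classification of null hypotheses}\label{sec:main}

Let now $\C_x=\C$ for all $x$. Define $N_\C(n)$ as the least $N$ with the following property. For every covariate space and every batch test $\varphi$ of level $1/4$ on $n$ observations, there is a strategy such that
\begin{equation}\label{eq:match}
\Q(E_{N,\sym}\ge4)\ge3/4\qquad\text{for all }\Q\text{ with }\E_\Q\varphi\ge3/4.
\end{equation}
The strategy may depend on $\varphi$ but not on $\Q$.

\begin{thm}\label{thm:main}
Let $\C$ be a nonempty closed convex set of distributions on a finite set. There are constants $c,C>0$, depending only on $\C$, such that for all sufficiently large $n$,
\begin{itemize}
\item[(i)] if $\C$ is a flat simplex, then $N_\C(n)\le Cn$;
\item[(ii)] if $\C$ is flat and not a simplex, then $cn^{4/3}\le N_\C(n)\le Cn^2$;
\item[(iii)] if $\C$ is not flat, then $n^2\exp(-C\sqrt{\log n})\le N_\C(n)\le Cn^2$.
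\end{itemize}
In particular, $N_\C(n)=O(n)$ if and only if $\C$ is a flat simplex. If $\C$ has an obstruction of order $D$, then $N_\C(n)$ is at least of order $n^{2D/(D+1)}$. The upper bounds also hold with $M_N$ in place of $E_{N,\sym}$ in \eqref{eq:match}, and the lower bounds also hold if arbitrary e-variables for $\mathcal R_N$ are allowed.
\end{thm}

Part (i) applies to a minimax test against any class of alternatives. For a flat simplex, betting therefore attains the optimal order of the sample size for all such classes, even if that order is unknown. Parts (ii) and (iii) show that no other set has this property, and that no set has an exponent strictly between $1$ and $4/3$.

The theorem also measures the value of the iid assumption. Consider the sequential null hypothesis that the conditional distribution of $Y_t$, given $X_t$ and the past, lies in $\C$. The capital $M_N$ is an e-variable for this hypothesis, which contains $\mathcal R_N$. Hence both the upper and the lower bounds describe what it costs to make a batch test valid under serial dependence.

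The two lower bounds have different causes. In case (iii), a bettor who is unsure about the conditional distribution averages over its possible values, and this average stays in $\C$ until the same covariate has been seen many times. A batch test can detect the violation from pairs of observations. In case (ii), a batch test can combine coincidences that occur at different observations, whereas a bettor needs them to occur at the same one. In both cases, the batch tests count coincidences, as in uniformity testing \citep{GR,Paninski}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The quadratic upper bounds follow from Proposition \ref{prop:quad} and \eqref{eq:avg}, since $e^3\ge8$.

\medskip\noindent\emph{Part (i).} We reduce the problem to testing a fair coin. Take $\kappa$ and $\Pi$ from Lemma \ref{lem:geo}, and toss a fair coin $\Lambda$ for each observation. If $\Lambda=1$, let $Y^\circ=Y$ with probability $\kappa$. If $\Lambda=0$, let $Y^\circ=y$ with probability $\Pi(Y,y)$. With the remaining probability, let $Y^\circ$ be a new symbol $\dagger$. Regard $X^\circ=(X,Y^\circ)$ as the covariate and $\Lambda$ as the outcome, with the null hypothesis that $\Lambda$ is fair given $X^\circ$.

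Let $\psi$ be the majority vote of $\varphi$ on $m=60n$ observations, whose error probabilities are at most $4^{-6}$. Take two independent blocks of $\lceil4m/\kappa\rceil$ transformed observations, numbered $a=0,1$. Let $\psi_a$ be $\psi$ applied to the first $m$ pairs $(X,Y^\circ)$ in block $a$ with $\Lambda=a$ and $Y^\circ\ne\dagger$, and put $\psi_a=0$ if there are fewer than $m$. Under any iid distribution with $\Lambda$ fair given $X^\circ$, the variables $\psi_0$ and $\psi_1$ are independent with the same mean. So $\psi_1(1-\psi_0)$ has level $1/4$ for the new problem.

Now let $\E_\Q\varphi\ge3/4$. The pairs selected in block $1$ are iid from $\Q$ and occur with probability $\kappa/2$. Chebyshev's inequality gives $\E\psi_1\ge1-2/m-4^{-6}$. The pairs selected in block $0$, if any, are iid from a null distribution, because $\theta\Pi\in\cone(\C)$ for every $\theta$. Thus $\E\psi_0\le4^{-6}$, and the new test has power at least $3/4$. Proposition \ref{prop:single} yields a strategy for the new problem whose capital satisfies $\Q(M_N^\circ<8)\le1/8$, where $N=O(n/\kappa)$.

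Let $M_t$ be the integral of $M_t^\circ$ over the auxiliary randomization, given $Z_1,\dots,Z_t$. If $Y_t$ has a distribution $\theta\in\C$, then $\theta\Pi=\kappa\theta$ makes $\Lambda_t$ independent of $Y_t^\circ$. So the average of $M_t$ over $Y_t\sim\theta$ is at most $M_{t-1}$, and $M_t/M_{t-1}$ is a bet for the original problem. Both $M_N$ and its symmetrization are conditional expectations of $M_N^\circ$, and \eqref{eq:avg} gives \eqref{eq:match}.

\medskip\noindent\emph{Part (ii) and obstructions.} By Lemma \ref{lem:geo}, it suffices to treat an obstruction of order $D$. Constants may depend on the obstruction. The covariate is
\[
X=(A,I_1,U_1,\dots,I_D,U_D)\in\{0,1\}\times([k]\times\{0,1\})^D.
\]
For $\xi\in\{0,1\}^{D\times k}$, define $\Q_\xi$ as follows. Draw $A,I_1,\dots,I_D$ independently and uniformly. If $A=1$, draw $(S,Y)$ from the obstruction. If $A=0$, put $S=0$ and draw $Y$ from a fixed element of $\C$. In both cases, let $U_d=S_d\oplus\xi_{d,I_d}$, where $\oplus$ is addition modulo two. Thus $\xi$ masks the bits, and observations with $A=0$ disclose entries of $\xi$.

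We construct a batch test. For an arbitrary distribution $\PP$ of $Z$, let $\tilde Z$ be an independent copy, put $p_{d,a}(i)=2\PP(A=a,I_d=i)$, and define
\begin{align*}
V&=k\sum_{d,a,i}\big(p_{d,a}(i)-1/k\big)^2=4k\sum_d\PP(A=\tilde A,\,I_d=\tilde I_d)-2D,\\
T&=2k\sum_d\E_\PP\big[A(1-\tilde A)\one\{I_d=\tilde I_d\}f_d(U_d\oplus\tilde U_d,Y)\big].
\end{align*}
Under every $\Q_\xi$ we have $V=0$ and $T=\gamma/2$. In general,
\[
T=\sum_d\E_\PP\big[A\,kp_{d,0}(I_d)\,\bar f_d(X,Y)\big],
\]
where $\bar f_d(x,y)$ is the conditional mean of $f_d(u_d\oplus\tilde U_d,y)$ given $\tilde A=0$ and $\tilde I_d=i_d$. If this event has probability zero, use $\tilde U_d=0$. For each $x$, the function $\sum_d\bar f_d(x,\cdot)$ is a convex combination of the functions $\sum_df_d(s_d,\cdot)$. If $\PP$ is a null distribution, \eqref{eq:obs} therefore gives $\E_\PP[A\sum_d\bar f_d]\le0$. By the Cauchy-Schwarz inequality,
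\[
T\le\frac12\sum_{d,i}p_{d,1}(i)\,|kp_{d,0}(i)-1|\le\frac D2(1+\sqrt V)\sqrt V\le\frac\gamma8+C_1V
\]
for a constant $C_1$. Hence $\Phi=T-(C_1+1)V$ equals $\gamma/2$ under every $\Q_\xi$, and it is at most $\gamma/8-V$ under every null distribution.

Up to a known additive constant, $\Phi=k\sum_d\E_\PP w_d(Z,\tilde Z)$, where $w_d$ is a known function that is bounded by a constant and vanishes unless $I_d=\tilde I_d$. Split the sample into two groups of size $m=\lfloor n/2\rfloor$, and let $\hat\Phi$ be the unbiased estimator that averages over the $m^2$ pairs with one member in each group. If $q$ is the distribution of $I_d$, then $k\sum_iq(i)^2\le1+V$ and $\sum_iq(i)^3\le(\sum_iq(i)^2)^{3/2}$. Only pairs that share an observation are correlated. So the variance of the $d$th term is at most a constant times
\[
k^2\Big(\frac{\sum_iq(i)^2}{m^2}+\frac{2\sum_iq(i)^3}{m}\Big)\le(1+V)^2\Big(\frac k{m^2}+\frac{2\sqrt k}m\Big).
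\]
Reject if $\hat\Phi>\gamma/4$. An error of either kind requires $|\hat\Phi-\Phi|\ge\gamma/8+V$. By Chebyshev's inequality, both error probabilities are at most $1/4$ if $k=\lfloor c_1n^2\rfloor$ for a small constant $c_1>0$.

Now let $\bar\Q$ be the distribution of $N$ iid observations from $\Q_\xi$, with $\xi$ uniformly random. Let $G$ be the event that every observation has a coordinate $d$ in which no other observation has the same index $I_d$. Then $\bar\Q(G^c)\le N(N/k)^D$.

Condition on all values of $A$ and on all indices, and suppose that $G$ holds. If observation $t$ has $A=0$, its outcome is independent of everything else and has a distribution in $\C$. If it has $A=1$, take a coordinate $d$ as in the definition of $G$. The entry of $\xi$ used there appears nowhere else, so its $U_d$ is a fair coin independent of its $(S,Y)$, of the other entries of $\xi$, and of the other observations. Condition further on this $U_d$, on those entries and observations, and on its bits $S_{d'}$ with $d'\ne d$. These variables determine all covariates and all other outcomes. Given them, $Y_t$ has the conditional distribution given $D-1$ bits in the obstruction, which lies in $\C$. By convexity, $\bar\Q(\cdot\mid G)\in\mathcal R_N$.

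If $N^{D+1}\le k^D/4$, then \eqref{eq:lower} shows that every e-variable $E$ for $\mathcal R_N$ has $\Q_\xi(E\ge4)\le1/2$ for some $\xi$. Since $k$ is of order $n^2$, the lower bound follows.

\medskip\noindent\emph{Part (iii).} Take $\theta_u$, $g$, $\delta_0$ and $B$ from Lemma \ref{lem:geo}, and put
\[
r=\lceil\sqrt{\log n}\,\rceil,\qquad\delta=B^{-r},\qquad m=\lceil128\|g\|_\infty^4/\delta^2\rceil,\qquad k=\lfloor n^2/(44m)\rfloor.
\]
For large $n$ we have $\delta\le\delta_0$ and $k\ge n$. For $\xi\in\{0,1\}^k$, let $X=(I,U)$ be uniform on $[k]\times\{0,1\}$ under $\Q_\xi$. Given $X$, let $Y$ have distribution $\theta_0$ if $U=\xi_I$, and $\theta_{1+\delta}$ otherwise.

Let $A$ be the number of indices $i$ for which both $(i,0)$ and $(i,1)$ occur among $n$ observations. The batch test accepts if $A<m$. Otherwise, for each of the $m$ smallest such indices, it takes the first outcomes $Y$ and $Y'$ observed at $(i,0)$ and $(i,1)$. It rejects if the average of the $m$ products $g(Y)g(Y')$ is below $-\delta/2$.

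Given the covariates, the products are independent. Their means are nonnegative under a null distribution and equal $-\delta$ under $\Q_\xi$. By Chebyshev's inequality, their average deviates from its mean by $\delta/4$ or more with probability at most $1/8$. Under $\Q_\xi$, counting only indices that occur exactly twice gives
\[
\E A\ge k\,\frac{n(n-1)}{4k^2}\Big(1-\frac1k\Big)^{n-2}\ge\frac{n^2}{22k}\ge2m.
\]
Increasing functions of disjoint sets of multinomial counts have nonpositive covariance \citep{JP}. Hence the variance of $A$ is at most $\E A$, and $\Q_\xi(A<m)\le2/m\le1/8$. The test therefore has level $1/4$, and power at least $3/4$ at every $\Q_\xi$.

Let $\bar\Q$ again be the distribution of $N$ observations with $\xi$ uniformly random, and let $G$ be the event that no index occurs more than $r+1$ times. Then $\bar\Q(G^c)\le k(N/k)^{r+2}$. Given all covariates and the other outcomes, $Y_t$ has distribution $\theta_{w(1+\delta)}$, where $w$ is the conditional probability that $U_t\ne\xi_{I_t}$. The prior odds of this event are one, and each other observation with the same index multiplies them by at most $B$. On $G$ we thus have $w/(1-w)\le B^r=1/\delta$, that is, $w(1+\delta)\le1$. So $\bar\Q(\cdot\mid G)\in\mathcal R_N$. By \eqref{eq:lower}, no e-variable for $\mathcal R_N$ satisfies \eqref{eq:match} if $N\le k(4k)^{-1/(r+2)}$. This threshold is at least $n^2\exp(-C\sqrt{\log n})$.
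\end{proof}

\section{Application: Probability and Point Forecasts}\label{sec:app}

We return to binary outcomes with the forecast as the only covariate, so that $\C_p$ varies with $p\in[0,1]$.

\begin{cor}
Let $X=P\in[0,1]$ and $Y\in\{0,1\}$. Let $N(n)$ be the least $N$ for which \eqref{eq:match} can be achieved for every batch test of level $1/4$ on $n$ observations.
\begin{itemize}
\item[(i)] For perfect calibration \eqref{eq:null}, $N(n)\le5940\,n$ for all $n\ge2$.
\item[(ii)] For the hypothesis $|\E(Y\mid P)-P|\le\tau$ almost surely, with fixed $\tau\in(0,1/2)$, $N(n)=n^{2-o(1)}$.
\item[(iii)] For the hypothesis $\E(Y\mid P)\le P$ almost surely, $N(n)=n^{2-o(1)}$.
\end{itemize}
\end{cor}

\begin{proof}
The upper bounds follow from Propositions \ref{prop:single} and \ref{prop:quad} and \eqref{eq:avg}. For the lower bounds, apply the construction of Theorem \ref{thm:main}(iii) to $\C_{1/2}$. Let $\theta_0$ and $\theta_1$ have success probabilities $1/2$ and $1/2+\tau$ in case (ii), and $1/4$ and $1/2$ in case (iii). Encode the $2k$ covariate values as distinct forecasts in $[1/2,1/2+\varepsilon]$, and let the batch test ignore all other forecasts.

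If $\varepsilon$ is small, each of the corresponding sets $\C_p$ contains $\theta_0$ and $\theta_1$, so the argument about $\mathcal R_N$ is unchanged. By continuity, for $\varepsilon$ small enough in terms of $\delta$, the products $g(Y)g(Y')$ have means at least $-\delta/4$ under every null distribution. The batch test keeps its level, since its analysis allowed for this margin.
\end{proof}

Proposition \ref{prop:single} does not depend on the outcome space. Part (i) therefore holds with the same constant for multiclass forecasts and for predictive distributions, where the null hypothesis is that the forecast equals the conditional distribution of the outcome given the covariate.

For point forecasts, let $Y$ be the forecast error, with values in a finite subset of $\mathbb R$ that has $K_-\ge1$ negative and $K_+\ge1$ positive elements. Mean calibration, $\E(Y\mid X)=0$, defines a flat set of dimension $K-2$. Its vertices are $K_-K_+$ two-point distributions, and the point mass at zero if zero is a possible value. It is a simplex exactly if there are $K-1$ vertices, that is, if $(K_--1)(K_+-1)=0$. So betting loses at most a constant factor when there is only one possible error on one side of zero. It needs at least order $n^{4/3}$ observations in the worst case as soon as there are two on each side. The same count applies to quantile calibration, $\PP(Y\le0\mid X)=q$ with $q\in(0,1)$, where zero is counted as negative.

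The exponent tends to two as the outcome scale is refined. Consider $q=1/2$ with $2^{D-1}$ values on each side, and identify $\Y$ with $\{0,1\}^D$ so that the side is the parity. Let $S$ be uniform, $Y=S$, and $f_d(s,y)=1/(2D)-\one\{y_d\ne s\}$. Any $D-1$ bits leave the parity fair, and under every $\theta\in\C$ the outcome differs from a given string with probability at least $1/2$. This is an obstruction of order $D$ with $\gamma=1/2$, so $N_\C(n)$ is at least of order $n^{2D/(D+1)}$.

No bound holds uniformly in the number of outcomes. Our example uses the inequality of \citet{CHSH} and the correlations of \citet{PR}. Write the outcome as $(T,C_1,\dots,C_k)\in\{0,1\}^{k+1}$ with $k\ge20$, let $X\in[k]$, and let the null hypothesis be that the side $T$ is fair given $X$. Say that two observations pass if $X\ne\tilde X$ and $C_{\tilde X}\oplus\tilde C_X=T\tilde T$.

Under a null distribution, given the covariates, we can write $C_{\tilde X}=a(T)$ and $\tilde C_X=b(\tilde T)$ with random functions $a,b$ independent of $(T,\tilde T)$. The four equations $a(t)\oplus b(\tilde t)=t\tilde t$ add up to a contradiction, so a pair passes with probability at most $3/4$. Rejecting if five disjoint pairs all pass is thus a batch test of level $1/4$.

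For the alternatives, draw independent fair bits $t_i$ and $c_{ij}$, $i\le j$, and put $c_{ji}=c_{ij}\oplus t_it_j$ for $i<j$. Let $X$ be uniform, with outcome $(t_i,c_{i1},\dots,c_{ik})$ if $X=i$. The test has power $(1-1/k)^5\ge3/4$. For each $i$, the bits $c_{ji}$ with $j\ne i$ are fair and jointly independent of all $t_j$ and of the $c_{jl}$ with $j,l\ne i$. Hence $t_i$ is independent of the outcomes at all other covariate values. So \eqref{eq:lower} applies with $G$ the event that no covariate is repeated, for which $\bar\Q(G^c)\le N^2/(2k)$. It gives $N_\C(10)>\sqrt{k/2}$.

\section{Discussion}

Whether betting on single outcomes can compete with every batch test is decided by the shape of the set of admissible conditional distributions. For perfect calibration of probability forecasts it can. Any loss beyond a constant factor in the sample size of a safe Hosmer-Lemeshow test is therefore due to the choice of bets. For approximate calibration, and for point forecasts with at least two possible errors on each side, a polynomial loss is unavoidable in the worst case, and averaging over orderings does not remove it.

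The results have three limitations. First, our strategies average over exponentially many subsamples and have large constants, so they show what is attainable and are not proposals for practice. Second, the lower bounds use irregular alternatives with many covariate values, and betting may be efficient against smaller classes. Third, the lower bounds concern tests that are valid under $\mathcal R_N$. They do not apply to anytime-valid procedures that use the iid assumption, such as products of e-values computed on blocks.

We have not determined the exact exponent in Theorem \ref{thm:main}(ii). It lies in $[4/3,2]$, and it comes arbitrarily close to two for suitable flat sets. The simplest open case is median calibration with two possible errors on each side, where $\C$ is a square.

\end{document}
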